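# ADMM for group sparsity-based fusion regularized clustering: A short convergence proof for moderate penalty parameters or generic data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xing, Kong, Wang and Xiu state that, under an assumption on the multipliers, their alternating direction method of multipliers (ADMM) for clustering with $l_{2,p}$ and $l_q$ penalties converges to a Karush–Kuhn–Tucker (KKT) point. Under the same assumption, we give a short proof that uses neither the Kurdyka–Łojasiewicz (KŁ) inequality nor a finite-length estimate. The assertion on accumulation points is obtained in full. Convergence of the whole sequence is obtained for all data if the penalty parameter satisfies $\tau(p+q)\le 2$, which covers the entire parameter grid of the original experiments. For arbitrary $\tau$, it is obtained for almost all data, with the graph and weights held fixed. A separate KŁ argument treats all data and all $\tau$ under an additional decay condition on the perturbation sequence. We do not prove the unrestricted statement. Its published proof has a gap, and an example shows that the estimates used there do not by themselves imply convergence.

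**Keywords:** fusion regularized clustering; group sparsity; alternating direction method of multipliers; convergence of multipliers

**Mathematics Subject Classification:** 90C26, 65K05

## 1. Introduction

Fusion regularized clustering assigns a centroid to each observation and merges centroids by penalizing their differences. To select features at the same time, Xing et al. [1] proposed, for a data matrix $A\in\mathbb R^{n\times d}$, the model

$$\min_X\ \tfrac12\|X-A\|_F^2+g(DX)+r_1(X)+r_2(X),\tag{1.1}$$

where $D$ is the difference matrix of a graph with edges $\iota$, and

$$g(E)=\alpha\sum_\iota\omega_\iota\|E_{\iota\cdot}\|_2,\qquad r_1(F)=\gamma(1-\eta)\sum_j\beta_j^p\|F_{\cdot j}\|_2^p,\qquad r_2(\bar F)=\gamma\eta\sum_{i,j}|\bar F_{ij}|^q .$$

Here $\alpha,\gamma,\beta_j>0$, $\omega_\iota\ge0$, $\eta\in[0,1]$, $p,q\in[0,1)$, and $0^0=0$. They solve (1.1) by an ADMM with penalty parameter $\tau>0$. Their main result [1, Theorem 4.4] assumes that the multipliers are bounded and that their increments are controlled by those of $X$, up to a perturbation sequence $\varepsilon_t$ (Assumption 4.1 below). It asserts that 1) every accumulation point is a KKT point, and 2) the whole sequence converges, multipliers included.

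Their proof follows the KŁ scheme of Attouch et al. [2], which Li and Pong [3] applied to nonconvex ADMM. The closest perturbed version of this scheme that we know is due to Sun et al. [4]; see also [5]. It requires $\sum_t\varepsilon_t^\mu<\infty$ for some $\mu\in(0,1)$, which is more than [1] assumes.

An older route goes back to Ostrowski [6]: a bounded sequence whose steps tend to zero converges if it has only countably many accumulation points. The obstacle here is that the multipliers at a solution need not be unique. For other splitting methods, even finite primal length does not ensure dual convergence [7]. For (1.1), we remove this obstacle by a sign argument, which we have not seen elsewhere.

Our contributions are threefold:

1) Under Assumption 4.1 alone, we prove assertion 1) and show that the whole sequence converges as soon as the centroid matrices do.

2) We deduce assertion 2), without the KŁ inequality, in two cases: (a) $\tau(p+q)\le2$; (b) $A$ lies outside a Lebesgue null set, with the graph and weights held fixed. The experiments in [1] use $\tau\le1.5$ and $p,q\le2/3$, so they all fall under (a).

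3) We identify a gap in the published proof of assertion 2). We repair it, for all $A$ and $\tau$, under either of two further conditions on $\varepsilon_t$. These cover the condition of [4] and the concrete choice of $\varepsilon_t$ proposed in [1].

**This falls short of the full statement.** If (a), (b) and both conditions on $\varepsilon_t$ all fail, we neither prove nor refute assertion 2).

Section 2 collects notation and facts on proximal operators. Section 3 counts the possible limits. Section 4 gives the short proof and then discusses the remaining case. Section 5 concludes.

## 2. Preliminaries

### 2.1. Notations and terminology

All norms are Euclidean or Frobenius, $\partial$ is the limiting subdifferential, and finite sets count as countable. Put

$$Z=(E,F,\bar F),\qquad Y=(P,G,\bar G),\qquad BX=(DX,X,X),\qquad h(Z)=g(E)+r_1(F)+r_2(\bar F).$$

Thus $Z$ and $Y$ are the variables $\Upsilon_1$ and $\Upsilon_2$ of [1], and $B^\top B=D^\top D+2I$. A *block* $Z_b$ is a row of $E$, a column of $F$, or an entry of $\bar F$. We split $Y$ in the same way. Then

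$$h(Z)=\sum_b h_b(Z_b),\qquad h_b(z)=c_b\|z\|^{s_b},\qquad c_b\ge0,$$

where $s_b=1,p,q$ for the three kinds of blocks, respectively.

### 2.2. Proximal operators

Let $\operatorname{Prox}_{\phi/\tau}(w)$ be the set of minimizers of $\phi+\frac\tau2\|\cdot-w\|^2$. For $\phi=h$, it is computed block by block. The following facts are standard.

**Lemma 2.1.** *Let $\phi=c\|\cdot\|^s$ with $c\ge0$ and $s\in[0,1]$, and let $z\in\operatorname{Prox}_{\phi/\tau}(w)$. Then:*

*1) $z$ is a nonnegative multiple of $w$;*

*2) if $0\in\operatorname{Prox}_{\phi/\tau}(w')$ and $\|w\|<\|w'\|$, then $z=0$;*

*3) if $z\ne0$, then $\tau(w-z)=\nabla\phi(z)=cs\|z\|^{s-2}z$ and $c(1-s)\|z\|^{s-2}\le\tau/2$.*

*Proof.* The point $z$ minimizes $Q_w(x)=\phi(x)+\frac\tau2\|x\|^2-\tau\langle w,x\rangle$, so $Q_w(z)\le Q_w(0)=0$.

1) If $w=0$, then $z=0$. Otherwise, note that $z$ maximizes $\langle w,\cdot\rangle$ on the sphere of radius $\|z\|$.

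2) If $z\neq0$, then $x=\|z\|w'/\|w'\|$ satisfies $Q_{w'}(x)<Q_w(z)\le0$, a contradiction.

3) The identity is $\nabla Q_w(z)=0$. It gives $Q_w(z)=c(1-s)\|z\|^s-\frac\tau2\|z\|^2$, and this is at most $0$. □

## 3. Optimality conditions

**Definition 3.1.** ([1]) A triple $(X,E,F)$ is a *KKT point* if $E=DX$, $F=X$, and

$$X-A+D^\top\tilde P+\tilde G=0\quad\text{for some }\tilde P\in\partial g(E),\ \tilde G\in\partial r_1(F)+\partial r_2(F).$$

The accumulation points of the algorithm will satisfy a stronger condition. Call $(X,Y)$ a *fixed pair* if

$$X=A-B^\top Y,\qquad BX\in\operatorname{Prox}_{h/\tau}(BX+Y/\tau).\tag{3.1}$$

For a fixed pair, Fermat's rule gives $P\in\partial g(DX)$, $G\in\partial r_1(X)$ and $\bar G\in\partial r_2(X)$. Hence $(X,DX,X)$ is a KKT point, with $\tilde P=P$ and $\tilde G=G+\bar G$. We then also call $(BX,X,Y)$ a KKT point. By Lemma 2.1(3),

$$Y_b=\nabla h_b((BX)_b)\quad\text{whenever }(BX)_b\neq0.\tag{3.2}$$

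Let $\mathcal C$ be the set of matrices $X$ that occur in fixed pairs. The next theorem adapts two known ideas. The first is the lower bound on nonzero proximal points, used in the analysis of iterative thresholding [8, 9]. The second is the generic finiteness of critical points under linear perturbations [10].

**Theorem 3.2.** *The set $\mathcal C$ is countable in each of the following cases:*

*(a) $\tau(p+q)\le2$;*

*(b) $A\notin\mathcal N$, where $\mathcal N\subset\mathbb R^{n\times d}$ is a certain Lebesgue null set that depends only on $D$ and $h$.*

*Proof.* There are finitely many zero patterns $\mathcal I=\{b:(BX)_b=0\}$, so we may fix one.

(a) Let $(X,Y)$ and $(X',Y')$ be fixed pairs with pattern $\mathcal I$, and put $Z=BX$, $Z'=BX'$. Consider a block with $Z_b\ne Z_b'$, and write $c=c_b$, $s=s_b$. Both $\rho=\|Z_b\|$ and $\rho'=\|Z'_b\|$ are positive. With $\psi(x)=csx^{s-1}\ge0$, (3.2) and the Cauchy–Schwarz inequality give

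$$\langle Y_b-Y_b',Z_b-Z_b'\rangle\ge(\psi(\rho)-\psi(\rho'))(\rho-\rho').$$

The right side vanishes if $s\in\{0,1\}$. If $0<s<1$, Lemma 2.1(3) gives $\psi'(x)>-\tau s/2$ for $x>\min\{\rho,\rho'\}$, so the right side exceeds $-\frac{\tau s}2\|Z_b-Z_b'\|^2$. By (3.1),

$$\|X-X'\|^2=-\sum_b\langle Y_b-Y_b',Z_b-Z_b'\rangle .$$

If $X\ne X'$, this is at most $0$ when $p=q=0$, and is less than $\frac{\tau(p+q)}2\|X-X'\|^2$ otherwise. Both are impossible, so $X=X'$.

(b) Let $S=\{X:(BX)_b=0\text{ for all }b\in\mathcal I\}$, with orthogonal projection $\Pi$. We may assume $S\neq\{0\}$. The matrices with pattern exactly $\mathcal I$ form an open subset $U$ of $S$, on which $\frac12\|X\|^2+h(BX)$ is smooth. Its gradient $T:U\to S$ does not depend on $A$. By (3.1) and (3.2), every $X\in\mathcal C\cap U$ solves $T(X)=\Pi A$.

By Sard's theorem [11], the values of $T$ at points where its Jacobian is singular form a null subset of $S$. For almost every $A$, the point $\Pi A$ avoids this set. The solutions of $T(X)=\Pi A$ are then isolated, by the inverse function theorem, and hence countable. □

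In (b), the graph and weights stay fixed as $A$ varies. Case (a) applies equally when they are computed from $A$.

## 4. Optimization algorithm

### 4.1. Algorithm design

The augmented Lagrangian is

$$\mathcal L(Z,X,Y)=\tfrac12\|X-A\|^2+h(Z)+\langle Y,BX-Z\rangle+\tfrac\tau2\|BX-Z\|^2 .$$

Algorithm 1 of [1] minimizes $\mathcal L$ in $Z$, then in $X$, and then updates $Y$. Write $\Delta X^t=X^{t+1}-X^t$, $\Delta Y^t=Y^{t+1}-Y^t$ and $W^t=BX^t+Y^t/\tau$. The iterates satisfy

$$Z^{t+1}\in\operatorname{Prox}_{h/\tau}(W^t),\qquad \Delta Y^t=\tau(BX^{t+1}-Z^{t+1}),\qquad X^{t+1}=A-B^\top Y^{t+1}.\tag{4.1}$$

The last identity is the optimality condition of the $X$-step, rewritten using the multiplier update.

### 4.2. Convergence analysis

**Assumption 4.1.** ([1]) The sequence $\{Y^t\}$ is bounded, and for $t\ge1$,

$$\|\Delta Y^t\|^2\le\theta\|\Delta X^t\|^2+\tau(\varepsilon_t-\varepsilon_{t+1}).$$

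Here $0\le\theta<\tau^2+\tau/2$, and $\varepsilon_t>0$ decreases to $0$ with $\sum_t\sqrt{\varepsilon_t-\varepsilon_{t+1}}<\infty$.

The summability condition is not needed in this subsection. We begin with the usual descent estimate, as in [1, 3].

**Lemma 4.2.** *Under Assumption 4.1, the iterates are bounded, and $\Delta X^t$, $\Delta Y^t$ and $BX^t-Z^t$ tend to $0$. Every accumulation point of $\{(X^t,Y^t)\}$ is a fixed pair.*

*Proof.* Boundedness follows from (4.1). Since $h\ge0$, the values $\mathcal L_t=\mathcal L(Z^t,X^t,Y^t)$ are bounded below.

The $Z$-step does not increase $\mathcal L$. By strong convexity, the $X$-step lowers it by at least $(\frac12+\tau)\|\Delta X^t\|^2$. The $Y$-step raises it by $\|\Delta Y^t\|^2/\tau$. Hence

$$\mathcal L_{t+1}+\varepsilon_{t+1}\le\mathcal L_t+\varepsilon_t-a\|\Delta X^t\|^2,\qquad a=\tfrac12+\tau-\theta/\tau>0.\tag{4.2}$$

Thus $\Delta X^t\to0$. Assumption 4.1 then gives $\Delta Y^t\to0$, and (4.1) gives $BX^t-Z^t\to0$.

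If $(X^t,Y^t)\to(X,Y)$ along a subsequence, then $Z^{t+1}\to BX$ and $W^t\to BX+Y/\tau$ along it. Since $h$ is lower semicontinuous, for each $Z$ the inequality

$$h(Z^{t+1})+\tfrac\tau2\|Z^{t+1}-W^t\|^2\le h(Z)+\tfrac\tau2\|Z-W^t\|^2$$

passes to the limit. So does the last identity in (4.1), and we obtain (3.1). □

The next lemma replaces the finite-length argument for the multipliers.

**Lemma 4.3.** *Under Assumption 4.1, if $\{X^t\}$ converges, then so does $\{(Z^t,X^t,Y^t)\}$.*

*Proof.* Let $X^t\to X$, so that $Z^t\to BX$. Suppose that the compact set $\Omega$ of accumulation points of $\{Y^t\}$ is not a singleton. Take $Y'\in\Omega$, let $Y^*\in\Omega$ be farthest from $Y'$, and put $V=Y^*-Y'\ne0$. By the Cauchy–Schwarz inequality, $Y^*$ is the only maximizer of $\langle V,\cdot\rangle$ on $\Omega$. Since $(X,Y^*)$ and $(X,Y')$ are fixed pairs, $B^\top V=0$.

The sequence $\langle V,Y^t\rangle$ has upper limit $m=\langle V,Y^*\rangle$ and lower limit at most $m-\|V\|^2$. For each large $k$, there is therefore $t_k\ge k$ with

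$$\langle V,Y^{t_k}\rangle<m-1/k\le\langle V,Y^{t_k+1}\rangle .$$

Uniqueness of the maximizer gives $Y^{t_k+1}\to Y^*$, and hence $Y^{t_k}\to Y^*$. Also, by (4.1) and $B^\top V=0$,

$$0<\langle V,\Delta Y^{t_k}\rangle=-\tau\sum_b\langle V_b,Z_b^{t_k+1}\rangle.\tag{4.3}$$

Consider a block with $V_b\ne0$. By (3.2), $(BX)_b=0$. Thus $W_b^{t_k}\to Y_b^*/\tau$ and $0\in\operatorname{Prox}_{h_b/\tau}(Y_b'/\tau)$. There are two cases.

- If $\|Y_b^*\|<\|Y_b'\|$, then $Z_b^{t_k+1}=0$ for large $k$, by Lemma 2.1(2).
- Otherwise, $2\langle V_b,Y_b^*\rangle=\|V_b\|^2+\|Y_b^*\|^2-\|Y_b'\|^2>0$. For large $k$ we then have $\langle V_b,W_b^{t_k}\rangle>0$, and Lemma 2.1(1) gives $\langle V_b,Z_b^{t_k+1}\rangle\ge0$.

So every term of the sum in (4.3) is eventually nonnegative, a contradiction. □

**Theorem 4.4.** *Let Assumption 4.1 hold.*

*1) Every accumulation point of $\{(Z^t,X^t,Y^t)\}$ is a KKT point.*

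*2) If $\mathcal C$ is countable, in particular if $\tau(p+q)\le2$ or $A\notin\mathcal N$, then the whole sequence converges to a KKT point.*

*Proof.* Part 1) follows from Lemma 4.2, since fixed pairs give KKT points.

For part 2), each entry $X^t_{ij}$ is bounded and its steps tend to $0$. Its accumulation values therefore fill the interval $[\liminf X_{ij}^t,\limsup X_{ij}^t]$. Each of them is the $(i,j)$ entry of a matrix in $\mathcal C$, so this interval is countable, and hence a point. Thus $\{X^t\}$ converges, and Lemma 4.3 applies. □

### 4.3. The remaining case

The short proof is complete. This subsection concerns the case $\tau(p+q)>2$ and $A\in\mathcal N$.

The proof in [1] rests on the inequality displayed before its formula (4.13). With $l=\lim\mathcal L_t$ and a concave desingularizing function $\wp$, this inequality reads

$$\wp'(\mathcal L_t+\varepsilon_t-l)\,\operatorname{dist}\big(0,\partial\mathcal L(Z^t,X^t,Y^t)\big)\ge1 .$$

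The KŁ property gives it only with $\wp'(\mathcal L_t-l)$ as the first factor, and only when $\mathcal L_t>l$. Since $\wp'$ is nonincreasing, inserting $\varepsilon_t$ is not justified. Treating $\varepsilon$ as a variable does not help: the partial derivative of $\mathcal L+\varepsilon$ in $\varepsilon$ is $1$, so the subgradient bound in [1, Lemma 4.2] would then fail.

In fact, descent and subgradient estimates of this kind do not imply convergence.

**Example 4.5.** Let $\Phi(z,w,v)=vw^2$ if $w\ge0$ and $|v|=w^2$, and let $\Phi=+\infty$ otherwise. This function is lower semicontinuous and semialgebraic, hence KŁ. On the sheets $v=\pm w^2$, $w>0$, it equals $\pm w^4$, so $\operatorname{dist}(0,\partial\Phi)\le4w^3$ there.

A *slide* stays on the current sheet. It replaces $w$ by $w-w^3$ on the upper sheet and by $w+w^3$ on the lower sheet, and it changes $z$ by $\pm w^3$. A *flip* replaces $v$ by $-v$.

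Start at $x^1=(0,\frac14,\frac1{16})$. In round $k=4,5,\dots$, slide until $w\le\frac1{2k}$, flip, slide until $w\ge\frac1k$, and flip again. Throughout, $0<w<\frac13$.

A slide has length between $w^3$ and $\sqrt3\,w^3$ and lowers $\Phi$ by at least $w^6$. A flip has length $2w^2$ and raises $\Phi$ by at most $2w^4$. Put $e_t=2w^2$ at flips, $e_t=0$ at slides, and $\varepsilon_t=\sum_{i\ge t}(e_i+2^{-i})^2$. Then

$$\Phi(x^{t+1})+\varepsilon_{t+1}\le\Phi(x^t)+\varepsilon_t-\tfrac13\|x^{t+1}-x^t\|^2,\qquad \operatorname{dist}(0,\partial\Phi(x^{t+1}))\le6\|x^{t+1}-x^t\|.$$

Both flips of round $k$ have $w\le2/k$, so $\sum_t\sqrt{\varepsilon_t-\varepsilon_{t+1}}<\infty$. However, $z$ travels a distance of at least $\frac1{2k}$ in round $k$. We can therefore choose the signs so that $z$ alternately rises until it passes $1$ and falls until it passes $0$. The resulting sequence is bounded and does not converge.

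This sequence is not generated by the ADMM, so it does not refute the statement in [1]. It shows that a proof needs either more about the model, as in Theorem 4.4, or more about $\varepsilon_t$.

For the second option we use the nonsmooth KŁ inequality [12, Theorem 11 of the arXiv version]. Let $\Phi$ be lower semicontinuous and definable in an o-minimal structure, let $U$ be bounded, and let $l\in\mathbb R$. Then there are $\nu>0$ and a continuous, increasing, definable function $\wp:[0,\nu)\to\mathbb R_+$, of class $C^1$ on $(0,\nu)$, such that

$$\wp'(\Phi(u)-l)\,\|\xi\|\ge1\qquad\text{for }u\in U,\quad l<\Phi(u)<l+\nu,\quad \xi\in\partial\Phi(u).\tag{4.4}$$

We may take $\wp$ concave: its derivative is monotone near $0$, and if it is nondecreasing, a linear function can replace $\wp$. The result applies to $\mathcal L$, which is definable in the real exponential field, an o-minimal structure [13].

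**Theorem 4.6.** *Let Assumption 4.1 hold, with $A$ and $\tau$ arbitrary. Then $\{(Z^t,X^t,Y^t)\}$ converges to a KKT point in each of the following cases:*

*(c) $\sum_k(2^k\varepsilon_{2^k})^{1/2}<\infty$;*

*(d) $\varepsilon_t\le\kappa\|\Delta X^t\|^2$ for some $\kappa>0$ and all $t$.*

*Proof.* By (4.2), $l=\lim\mathcal L_t$ exists. Put

$$\Psi_t=\mathcal L_t-l+2\varepsilon_t,\qquad \sigma_t=\big(a\|\Delta X^t\|^2+\varepsilon_t-\varepsilon_{t+1}\big)^{1/2}.$$

Then $\Psi_t-\Psi_{t+1}\ge\sigma_t^2$ and $\Psi_t\downarrow0$. By Lemmas 4.2 and 4.3, it suffices to show that $\sum_t\sigma_t<\infty$.

Let $J=\{t:\mathcal L_t-l\le\varepsilon_t\}$, so that $\Psi_t\le3\varepsilon_t$ on $J$. We first show that $\sum_{t\in J}\sigma_t<\infty$.

In case (c), telescope from the first index of $J\cap[2^k,2^{k+1})$. The sum of $\sigma_t^2$ over this set is at most $3\varepsilon_{2^k}$. By the Cauchy–Schwarz inequality, the sum of $\sigma_t$ over it is at most $(3\cdot2^k\varepsilon_{2^k})^{1/2}$, which is summable in $k$.

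In case (d), $\Psi_t\le3\kappa\sigma_t^2/a$ on $J$. Together with $\sigma_t^2\le2\sqrt{\Psi_t}(\sqrt{\Psi_t}-\sqrt{\Psi_{t+1}})$, this gives the summable bound $\sigma_t\le2\sqrt{3\kappa/a}\,(\sqrt{\Psi_t}-\sqrt{\Psi_{t+1}})$.

Outside $J$, the argument of [2] applies. By (4.1),

$$\big(-\tau B\Delta X^t-\Delta Y^t,\ B^\top\Delta Y^t,\ \Delta Y^t/\tau\big)\in\partial\mathcal L(Z^{t+1},X^{t+1},Y^{t+1}).$$

By Assumption 4.1, this subgradient has norm at most $M\sigma_t$ for a constant $M$. For large $t\notin J$ we have $0<\Psi_t/3<\mathcal L_t-l<\nu$, so (4.4) gives $M\sigma_{t-1}\wp'(\Psi_t/3)\ge1$.

Put $\delta_t=\wp(\Psi_t/3)-\wp(\Psi_{t+1}/3)\ge0$. For these $t$, concavity yields $\sigma_t^2\le3M\sigma_{t-1}\delta_t$, and hence $2\sigma_t\le\sigma_{t-1}+3M\delta_t$. Summing from a large index $t_0$, we obtain for every $N$

$$\sum_{t=t_0}^N\sigma_t\le\sigma_{t_0-1}+3M\wp(\Psi_{t_0}/3)+2\sum_{t\in J}\sigma_t .$$

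The right side is finite and independent of $N$. □

Case (d) contains the choice $\varepsilon_t=\kappa\|\Delta X^t\|^2$ proposed in [1]. Case (c) contains the condition of [4], which forces $\varepsilon_t=O(t^{-1/\mu})$.

Case (c) also holds whenever $\sqrt{\varepsilon_t-\varepsilon_{t+1}}\le\bar e_t$ for a nonincreasing summable sequence $\bar e_t$. Indeed, $\sqrt{\varepsilon_{2^k}}\le\sum_{j\ge k}2^{j/2}\bar e_{2^j}$, so the series in (c) is at most $4\sum_j2^j\bar e_{2^j}$, which is finite by Cauchy condensation. In particular, (c) follows from Assumption 4.1 when the differences $\varepsilon_t-\varepsilon_{t+1}$ are nonincreasing.

## 5. Conclusions

Under the assumption of [1], all accumulation points of the ADMM are KKT points, and convergence of the centroids forces convergence of the multipliers. Counting the possible centroid limits then gives a short proof of global convergence when $\tau(p+q)\le2$, and for almost all data with fixed graph and weights. Under a decay condition on $\varepsilon_t$, a corrected KŁ argument removes both restrictions.

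The unrestricted form of [1, Theorem 4.4(2)] remains unproved. A counterexample would need uncountably many stationary centroid matrices and a perturbation sequence violating both (c) and (d). Conversely, a proof that $\mathcal C$ is always countable would give the full statement through Theorem 4.4.
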